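\documentclass[11pt,a4paper]{scrartcl}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Yn}{\overline{Y}_{n}}
\newcommand{\YT}{\overline{Y}_{T}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Carleson condition for Gaussian confidence sequences and the value of a prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
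\maketitle

\begin{abstract}
Prior information can make a confidence sequence smaller. We determine by how much, for the mean of Gaussian observations with known covariance, in a fixed dimension $d$ and at error level $\alpha\le1/4$.
Size is measured by the radius, in standard errors, of a ball with the same expected volume.
Our upper and lower bounds agree up to a factor $(1-\alpha)^{1/d}$ and an additive remainder that depends only on $d$ and $\alpha$, is bounded in $\alpha$, and vanishes as $\alpha\to0$.
To this precision, we characterise the sizes attainable by arbitrary confidence sequences, as functions of both the mean and the sample size, by a Carleson measure condition.
We deduce the least Bayes expected volume for every joint prior on the mean and on a reporting time that is independent of the data given the mean.
The cost of anytime validity is given by the conditional surprisal of the logarithmic sample size given the sample mean.
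A mixture martingale attains this bound with regions of uniformly bounded diameter, whatever the tails of the prior.
In dimension one, for a reporting time with a given law independent of the mean, a single interval-valued sequence attains it for all unimodal priors with a given mode.
\end{abstract}

\section{Introduction}

A confidence sequence (CS) can be inspected after every observation without losing its coverage \citep{Darling1967,Robbins1970,Howard2021}.
This guarantee has a cost.
The usual constructions are wider than fixed-sample intervals by a factor of order $\sqrt{\log n}$ or $\sqrt{\log\log n}$, and it is natural to try to recover some of the loss by using prior information.

\citet{CKC2025} do so for a Gaussian mean by taking the prior as the mixing measure of a likelihood ratio.
They seek regions that are small when the prior agrees with the data and remain bounded when it does not.
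They obtain boundedness for priors with polynomial or exponential tails by means of the extended Ville inequality of \citet{Wang2025}.
This leaves open how small a CS could be under a given prior, and which procedure would achieve that size.
For a fixed sample size, these questions were settled by \citet{Pratt1961,Pratt1963}; see also \citet{Brown1995}, \citet{Yu2018} and \citet{Cortinovis2024}.
The present paper gives a sequential counterpart, with a remainder that is uniform over all priors.

Let $(Y_i)_{i\ge1}$ be independent $\mathcal N(\theta,I_d)$ vectors under $P_\theta$.
Any known nonsingular covariance reduces to this case by a linear change of variables.
Fix $\alpha\in(0,1/4]$ and consider all sequences of regions satisfying
\begin{equation}\label{eq:coverage}
P_\theta(\theta\in C_n\text{ for all }n\ge1)\ge1-\alpha\qquad\text{for every }\theta\in\R^d.
\end{equation}
We measure their size by the \emph{effective radius}
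\begin{equation}\label{eq:W}
W_n(\theta)=\sqrt n\,\bigl(\E_\theta\vol(C_n)/v_d\bigr)^{1/d},
\end{equation}
where $v_d$ is the volume of the unit ball.
For $d=1$, this is half the expected length, in standard errors.
Put
\[
z_\alpha=\sqrt{2\log(1/\alpha)},\qquad r_\alpha=\frac{1+\log z_\alpha}{z_\alpha},\qquad \gamma=(1-\alpha)^{1/d}.
\]
Then $r_\alpha\le1$, and $r_\alpha\to0$ as $\alpha\to0$.
In the following three results, the upper and lower bounds agree up to the factor $\gamma$ and an additive term $O(r_\alpha)$ whose constant depends only on $d$.

\begin{itemize}
\item \textbf{Attainable volumes} (Theorem~\ref{thm:main}).
Suppose that a radius $w_k(\theta)\ge z_\alpha$ is wanted for $2^k\le n<2^{k+1}$, and that $w_k$ varies slowly on the scale $2^{-k/2}$.
It is attainable if
\begin{equation}\label{eq:introCarleson}
\frac1{\vol(Q)}\int_Q\ \sum_{i\ge k}e^{-w_i(\theta)^2/2}\,d\theta\le\alpha
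\qquad\text{for every $k$ and every cube $Q$ of side }2^{-k/2}.
\end{equation}
Conversely, the effective radius of every CS is bounded below by such a function, at all $n$ and $\theta$.

\item \textbf{The value of a prior} (Theorem~\ref{thm:entropy}).
Give the mean $\theta$ and the reporting time $T$ any joint prior, with $T$ independent of the data given $\theta$, and let $K=\lfloor\log_2T\rfloor$.
The least Bayes effective radius is the $L^d$ norm of
\[
\sqrt{2\log(1/\alpha)+2\log\bigl(1/p_K(\YT)\bigr)},\qquad p_k(y)=\Pr(K=k\mid\YT=y).
\]
Thus a prior helps to the extent that, under it, the sample mean reveals the order of magnitude of the sample size.
The bound is attained by regions whose diameter is bounded uniformly in the data, with no condition on the tails of the prior.

\item \textbf{Unimodal priors} (Theorem~\ref{thm:unimodal}).
Let $d=1$ and let $T$ be independent of $\theta$ and of the data.
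One interval-valued CS, which uses only a point $\mu$ and the law of $K$, attains the Bayes bound for every unimodal prior with mode $\mu$.
This includes the Gaussian, Laplace, Student and horseshoe priors of every scale.
\end{itemize}

We also identify the sets of means on which the expected volume can be $O(n^{-d/2})$ uniformly.
They are exactly the porous sets.
For interval-valued sequences on the line, the only bounded examples are finite sets (Theorem~\ref{thm:porous}).

The closest earlier lower bounds concern a single tested value, or a width that is the same for all means.
\citet{Farrell1964} proved the iterated-logarithm cost of testing near a null value, and \citet{Duchi2024} proved it for time-uniform estimation with a deterministic error bound.
For one null value, \citet{Chen2017} bounded the cost of an unknown effect size from below by the entropy of its scale.
\citet{Orabona2026} found sharp leading constants for this cost with bounded data, and derived the expected time for the resulting CSs to reach a given width.
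\citet{Shekhar2023} gave information bounds on widths at each fixed distribution.
Our lower bound starts from the change-of-measure argument of Farrell and of Chen et al.
The volume of a region, however, involves all tested values at once, and each of them may divide its error probability over time in a different way.
Condition \eqref{eq:introCarleson} describes what this freedom allows.
To our knowledge, neither this characterisation nor the resulting Bayes formula has appeared before.

Section~\ref{sec:profiles} introduces the construction and the Carleson condition.
Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:bayes} applies it to priors.
Section~\ref{sec:porous} treats the parametric rate and convexity, and Section~\ref{sec:discussion} discusses the limits of the results.
The longer proofs are in the Appendix.

\paragraph{Notations.}
The letter $M$ denotes a finite constant that depends only on $d$ and may change between statements.
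We write $a\lesssim b$ for $a\le Mb$, and $a\asymp b$ when also $b\lesssim a$.
Let $k(n)=\lfloor\log_2n\rfloor$ and $h_k=2^{-k/2}$, so that $1\le\sqrt n\,h_{k(n)}<\sqrt2$.
We call $\{n:k(n)=k\}$ the $k$th \emph{epoch}.
Cubes have sides parallel to the axes, $B(y,t)$ is a closed Euclidean ball, and $\|X\|_d=(\E|X|^d)^{1/d}$.
For $t\in[0,1]$, let
\[
\psi(t)=\sqrt{2\log\frac1{\alpha t}}\in[z_\alpha,\infty].
\]
Since $\sqrt{z^2+2y}\le z+y/z$ for $z>0$ and $y\ge0$,
\begin{equation}\label{eq:psi}
\psi(s)\le\psi(t)+\frac{\log^+(t/s)}{z_\alpha},\qquad s,t\in(0,1].
\end{equation}

\section{Local mixtures and Carleson profiles}\label{sec:profiles}

Throughout, a CS is any sequence satisfying \eqref{eq:coverage} for which $\ind{x\in C_n}$ is a jointly measurable function of $x$, of $Y_{1:n}$ and of an independent random seed.
The regions may be disconnected and may depend on the whole observed path.

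\subsection{Spending rules and local mixture confidence sequences}

As in the error-spending approach of \citet{Lan1983}, we divide $\alpha$ among epochs.
Here the division depends on the tested value.

\begin{definition}[Spending rule]
A \emph{spending rule} is a sequence $a=(a_k)_{k\ge0}$ of measurable functions $a_k:\R^d\to[0,1]$ such that $\sum_ka_k(x)\le1$ for all $x$.
\end{definition}

Let $\kappa_h(x)\propto h(h^2+|x|^2)^{-(d+1)/2}$ be the Cauchy density with scale $h$, also known as the Poisson kernel.
Given a spending rule $a$, we test the value $x$ with the mixture likelihood ratio
\[
L_n^a(x)=\sum_{k\ge0}a_k(x)\int\exp\Bigl\{\frac n2|\Yn-x|^2-\frac n2|\Yn-\vartheta|^2\Bigr\}\,\kappa_{h_k}(\vartheta-x)\,d\vartheta,
\]
and set
\begin{equation}\label{eq:Ca}
C_n^a=\{x:L_n^a(x)\le1/\alpha\}.
\end{equation}
The mixing measure is centred at the tested value, as in \citet{Robbins1970}.
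Under $P_x$, the process $L_n^a(x)$ is a nonnegative martingale with mean at most one.
Hence $(C_n^a)$ is a CS, by the inequality of \citet{Ville1939}.

\begin{lemma}\label{lem:mixture}
If $x=\Yn+u/\sqrt n\in C_n^a$ and $k=k(n)$, then $\alpha\,a_k(x)\,e^{|u|^2/2}\lesssim(1+|u|)^{d+1}$.
\end{lemma}
\begin{proof}
Keep only the $k$th term of $L_n^a(x)$ and restrict its integral to $B(\Yn,n^{-1/2})$.
On this ball, the exponential is at least $e^{(|u|^2-1)/2}$ and $\kappa_{h_k}(\vartheta-x)\gtrsim n^{d/2}(1+|u|)^{-d-1}$.
\end{proof}

\subsection{Carleson profiles}

A spending rule is indexed by the tested value.
The next object is indexed by the true mean.

\begin{definition}[Profile]\label{def:profile}
A \emph{(Carleson) profile} is a sequence $q=(q_k)_{k\ge0}$ of functions $q_k:\R^d\to[0,1]$ such that, for every $k\ge0$,
\begin{enumerate}
\item[(P1)] $q_k(x+h_ku)\ge(1+|u|)^{-d-1}q_k(x)$ for all $x,u\in\R^d$;
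\item[(P2)] $\int_Q\sum_{i\ge k}q_i(x)\,dx\le\vol(Q)$ for every cube $Q$ of side $h_k$.
\end{enumerate}
\end{definition}

Condition (P1) limits variation on the scale of one standard error, and implies continuity.
Condition (P2) is \eqref{eq:introCarleson} with $w_k=\psi(q_k)$.
It makes $\sum_kq_k(x)\,dx\,\delta_{h_k}(dh)$ a Carleson measure on $\R^d\times(0,\infty)$ \citep{Carleson1962}.
Because it constrains only averages, the sum $\sum_kq_k(x)$ may be infinite on a null set.
Even so, profiles and spending rules can be converted into one another.

\begin{proposition}\label{prop:convert}
\leavevmode
\begin{enumerate}
\item[(i)] There is $c\in(0,1]$, depending only on $d$, such that for every spending rule $a$ the functions $c\,\overline a_k$, with $\overline a_k=\kappa_{h_k}*a_k$, form a profile.
\item[(ii)] Let $q$ be a profile and put
\begin{equation}\label{eq:b}
S_k=\sum_{i\ge k}q_i,\qquad b_k=\frac{q_k}{(1+S_k)^2},
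\end{equation}
with $b_k=0$ where $S_k=\infty$.
Then $b$ is a spending rule, and $\kappa_{h_k}*S_k\lesssim1$ everywhere, for all $k$.
\end{enumerate}
\end{proposition}

This is related to the equivalence of Carleson and sparse families in harmonic analysis \citep[see][]{Hanninen2018}.
Damping a Carleson measure by its mass at finer scales, as in \eqref{eq:b}, is an idea used by \citet{Jones1983}.

\section{Attainable volumes of confidence sequences}\label{sec:main}

\subsection{The rate of global mixtures}

We first record why the mixing measure has to vary with the tested value.
Let $\Pi_0$ be a fixed, possibly improper, prior.
Let $m_n$ be its convolution with the $\mathcal N(0,I_d/n)$ density, and assume that $m_1$ is finite everywhere.
For a measurable threshold $g:\R^d\to(0,\infty)$, consider the regions
\begin{equation}\label{eq:global}
C_n=\bigl\{x:(2\pi/n)^{d/2}\,m_n(\Yn)\,e^{n|\Yn-x|^2/2}\le g(x)\bigr\}.
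\end{equation}
The Ville and extended Ville CSs that \citet{CKC2025} associate with $\Pi_0$ both have this form.

\begin{proposition}\label{prop:global}
The regions \eqref{eq:global} satisfy $\liminf_{n\to\infty}W_n(\theta)/\sqrt{d\log n}\ge1$ for Lebesgue-almost every $\theta$.
\end{proposition}

This rate is familiar for smooth mixing densities \citep{Howard2021}.
The proposition shows that no choice of global prior or of threshold improves it outside a null set.

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1/4]$ and write $k=k(n)$.
There is a constant $M$, depending only on $d$, for which the following hold.
\begin{enumerate}
\item[(a)] Let $q$ be a profile, let $b$ be given by \eqref{eq:b}, and let $\nu=(\nu_k)_{k\ge0}$ be any probability vector.
The CS \eqref{eq:Ca} with spending rule $(b+\nu)/2$ satisfies
\begin{equation}\label{eq:upper}
W_n(\theta)\le\psi(q_k(\theta))+Mr_\alpha\qquad\text{for all $n$ and }\theta.
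\end{equation}
Moreover, for all $n$ and all data,
\begin{align}
\sqrt n\,\bigl(\vol(C_n)/v_d\bigr)^{1/d}&\le\psi(q_k(\Yn))+Mr_\alpha,\label{eq:pathwise}\\
\sqrt n\,|x-\Yn|&\le\psi(\nu_k)+Mr_\alpha\qquad\text{for every }x\in C_n.\label{eq:envelope}
\end{align}
\item[(b)] For every CS there is a strictly positive profile $q$ such that
\begin{equation}\label{eq:lower}
W_n(\theta)\ge\gamma\,\psi(q_k(\theta))-Mr_\alpha\qquad\text{for all $n$ and }\theta.
\end{equation}
\end{enumerate}
\end{theorem}

Condition (P2) therefore plays the role for volumes that Kraft's inequality plays for code lengths.
Combining the two parts, any CS with radius $W_n(\theta)$ can be replaced by a local mixture with radius at most $\gamma^{-1}W_n(\theta)+O(r_\alpha)$, simultaneously for all $n$ and $\theta$.

The vector $\nu$ provides protection against prior--data conflict.
With $\nu_k=1/\{(k+1)(k+2)\}$, inequality \eqref{eq:envelope} confines $C_n$ to a ball about $\Yn$ with deterministic radius of order $\sqrt{\log\log n/n}$.

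When $q$ does not depend on $\theta$, condition (P2) reduces to $\sum_ke^{-w_k^2/2}\le\alpha$.
This is the series form of the Kolmogorov--Erd\H{o}s test \citep{Erdos1942}, apart from a power of $w_k$ that is absorbed in the remainder.
For an arbitrary CS, the iterated logarithm persists almost everywhere.

\begin{corollary}\label{cor:lil}
Every CS satisfies $\limsup_{n\to\infty}W_n(\theta)/\sqrt{2\log\log n}\ge\gamma$ for Lebesgue-almost every $\theta$.
\end{corollary}
\begin{proof}
By (P2), $\sum_kq_k(\theta)<\infty$ almost everywhere.
At such a point, $q_k(\theta)\le1/k$ for infinitely many $k$.
Apply \eqref{eq:lower} with $n=2^k$.
\end{proof}

\subsection{Sketch of the proof of Theorem~\ref{thm:main}}

For (a), Lemma~\ref{lem:mixture} shows that a point well beyond the target radius can lie in $C_n$ only if $S_k$ is large there.
The Carleson condition bounds the average of $S_k$ near every possible value of $\Yn$.
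These exceptional points therefore have little volume, whatever the data.

For (b), the law under $P_x$ of the first time at which $x$ is excluded defines a spending rule.
Consider the points of a ball about $\Yn$ that have been excluded by time $n$.
Exclusions made much earlier remove a fraction at most about $\alpha$ on average, because $P_x$ and $P_\theta$ were then almost indistinguishable.
Recent exclusions are charged to the spending rule by a change of measure.
Integrating over $x$ smooths this rule, and Proposition~\ref{prop:convert} turns the result into a profile.

\section{Bayes-assisted confidence sequences of nearly minimal volume}\label{sec:bayes}

\subsection{An entropy formula}

To compare sequences, one must say which sample sizes matter.
Let $(\theta,T)$ have any joint distribution on $\R^d\times\{1,2,\dots\}$.
Given $(\theta,T)$, let the observations have law $P_\theta$.
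The time $T$ may depend on $\theta$, for example when small effects are expected to need long experiments.
Define the Bayes effective radius
\[
\risk(C)=\Bigl(\E\bigl[T^{d/2}\vol(C_T)\bigr]/v_d\Bigr)^{1/d}=\|W_T(\theta)\|_d.
\]
The weight $T^{d/2}$ puts all sample sizes on one scale.
The unweighted expected volume is covered as well, by tilting the prior by $T^{-d/2}$.
The prior enters only the criterion: coverage \eqref{eq:coverage} is still required for every mean and at all times.

Let $K=k(T)$, and define
\[
p_k(y)=\Pr(K=k\mid\YT=y),\qquad I=\log\frac1{p_K(\YT)},\qquad Z=\sqrt{2\log(1/\alpha)+2I}.
\]
The mean of $I$ is the conditional entropy $H(K\mid\YT)$.
Note that $p=(p_k)$ is itself a spending rule.

\begin{theorem}\label{thm:entropy}
For every $\alpha\in(0,1/4]$ and every joint distribution of $(\theta,T)$,
\[
\gamma\,\|Z\|_d-Mr_\alpha\ \le\ \inf_C\risk(C)\ \le\ \|Z\|_d+Mr_\alpha,
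\]
where the infimum is over all CSs.
The upper bound holds for the CS of Theorem~\ref{thm:main}(a) with profile $q=c\,\overline p$ and any $\nu$.
In particular, this CS also satisfies \eqref{eq:envelope}.
\end{theorem}

The theorem says how the prior should be used.
Up to smoothing, the test of $x$ spends its error probability according to the posterior distribution of the epoch, given that the reported sample mean equals $x$.

For comparison, suppose that $T$ is independent of $\theta$, and write $\omega_k=\Pr(K=k)$.
Let $\risk_\theta(C)$ be the criterion when the mean is fixed at $\theta$.

\begin{corollary}\label{cor:minimax}
If $T$ is independent of $\theta$, every CS has $\sup_\theta\risk_\theta(C)\ge\gamma\|\psi(\omega_K)\|_d-Mr_\alpha$.
With $\nu=\omega$, the CS of Theorem~\ref{thm:entropy} has $\sup_\theta\risk_\theta(C)\le\|\psi(\omega_K)\|_d+Mr_\alpha$.
\end{corollary}

One procedure is thus both Bayes and minimax, to the precision of these bounds.
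Knowing the prior replaces $\log(1/\omega_K)$ by $I$.
When $H(K)<\infty$, the mean difference between the two is the mutual information between $K$ and $\YT$.

\begin{remark}\label{rem:sharp}
Both losses in the lower bound of Theorem~\ref{thm:entropy} are needed.
For the remainder, take $d=1$ and $T$ constant, so that $Z=z_\alpha$.
Report the usual interval at time $T$ and $\R$ at other times.
This CS has $\risk=\Phi^{-1}(1-\alpha/2)=z_\alpha-(1+o(1))r_\alpha$ as $\alpha\to0$, while $(1-\gamma)z_\alpha=o(r_\alpha)$.
For the factor $\gamma$, take $0<\varepsilon<\alpha$.
Report empty sets with probability $\alpha-\varepsilon$, and otherwise use the CS of Theorem~\ref{thm:entropy} at level $\varepsilon$.
Since $\varepsilon$ is arbitrary, $\inf_C\risk(C)/\|Z\|_d\to\gamma$ for fixed $\alpha$ along any sequence of priors for which $\|Z\|_d$ is finite and tends to infinity.
\end{remark}

\subsection{One interval for all unimodal priors}

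Let $d=1$ and let $T$ be independent of $\theta$.
A proper prior is \emph{unimodal with mode $\mu$} if its distribution function is convex on $(-\infty,\mu)$ and concave on $(\mu,\infty)$.
It may be asymmetric and may have an atom at $\mu$.
Define
\[
J(x)=\min\{j\ge0:h_j\le|x-\mu|\},\qquad J(\mu)=\infty.
\]
This is the first epoch throughout which $x$ is at least one standard error from $\mu$.
Let $\omega_{k|j}=\Pr(K=k\mid K\ge j)$, taken to be zero if $\Pr(K\ge j)=0$.
For any probability vector $\nu$, consider the spending rule
\begin{equation}\label{eq:unimodalrule}
a_k(x)=\frac14\Bigl[\nu_k+\omega_k+\sum_{j\ge J(x)}2^{J(x)-j-1}\bigl(\omega_{k|j}+\ind{k=j}\bigr)\Bigr],
\end{equation}
where the sum is empty at $x=\mu$.
Let $D_n$ be the convex hull of $C_n^a$.
Finally, put
\[
q_k^*(\theta)=\begin{cases}1,&k<J(\theta),\\ \omega_{k|J(\theta)},&k\ge J(\theta).\end{cases}
\]

\begin{theorem}\label{thm:unimodal}
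Let $d=1$, let $\alpha\in(0,1/4]$, and let $T$ be independent of $\theta$.
The sequence $(D_n)$ is an interval-valued CS satisfying \eqref{eq:envelope}.
For every unimodal prior with mode $\mu$,
\[
(1-\alpha)\,\E\psi(q_K^*(\theta))-Mr_\alpha\ \le\ \inf_C\risk(C)\ \le\ \risk(D)\ \le\ \E\psi(q_K^*(\theta))+Mr_\alpha,
\]
where $M$ is an absolute constant and the infimum is over all CSs.
\end{theorem}

The sequence $(D_n)$ uses neither the scale nor the tails of the prior, although its competitors may use both.
At this precision, the mode is all that needs to be elicited.
Its benefit is that only the epochs from $J(\theta)$ onwards have to be paid for.
For example, let $K$ be uniform on $\{0,\dots,N-1\}$.
The minimax benchmark is then $\sqrt{2\log(N/\alpha)}$.
Knowing the mode replaces it by $z_\alpha$ when $K<J(\theta)$, and by $\sqrt{2\log\{(N-J(\theta))/\alpha\}}$ otherwise.

\section{The parametric rate and the cost of convexity}\label{sec:porous}

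Corollary~\ref{cor:lil} allows the iterated logarithm to disappear on a null set.
Call $\Theta_0\subseteq\R^d$ \emph{porous} if there is $\delta>0$ such that every cube of side $t\le1$ contains a point at distance at least $\delta t$ from $\Theta_0$.
Examples are the middle-thirds Cantor set and the set of vectors with at least one zero coordinate.

\begin{theorem}\label{thm:porous}
Let $\alpha\in(0,1/4]$ and let $\Theta_0\subseteq\R^d$ be nonempty.
\begin{enumerate}
\item[(i)] A CS with $\sup_{\theta\in\Theta_0}\sup_nW_n(\theta)<\infty$ exists if and only if $\Theta_0$ is porous.
\item[(ii)] If $d=1$ and $\Theta_0$ is bounded, an interval-valued CS with this property exists if and only if $\Theta_0$ is finite.
\end{enumerate}
\end{theorem}

For a prior carried by a porous set, the least Bayes radius is therefore bounded over all laws of $T$, whereas the minimax radius in Corollary~\ref{cor:minimax} is not.
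Part (ii) is an application of the argument of \citet{Farrell1964}, included for contrast.

\citet{CKC2025} ask when their regions are intervals.
Our results address the related question of what it costs to insist on intervals.
For unimodal priors, the cost lies within the error of Theorem~\ref{thm:unimodal}.
On the Cantor set, the worst-case effective radius must be unbounded for intervals and can be bounded for general regions.
This is consistent with \citet{Duchi2024}, whose lower bound uses a Cantor set of parameters but concerns distance rather than volume.

\section{Discussion}\label{sec:discussion}

The bounds are nonasymptotic and uniform over priors, but their constants have not been optimised and depend on $d$.
Multiplying a spending rule by a fixed factor changes $\psi$ by only $O(r_\alpha)$.
This is why reserving half of the error probability for $\nu$ is harmless here.
It also means that the theorems do not resolve differences of that size, which may matter in small samples.
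In particular, we do not claim that our regions are shorter than extended Ville regions at a given small $n$, and we have not compared them numerically.

Coverage and the bounds \eqref{eq:pathwise} and \eqref{eq:envelope} hold at every finite stopping time.
They also hold when the errors $Y_i-\theta$ are conditionally $1$-sub-Gaussian, since $L_n^a(\theta)$ is then a supermartingale.
The lower bound of Theorem~\ref{thm:entropy}, however, requires $T$ to be independent of the data given $\theta$.
We have not determined the least volume at a general data-dependent stopping time, nor the least expected length of interval-valued sequences under an arbitrary prior.

\appendix

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:profiles}}

\paragraph{Preliminary results.}
The Poisson kernels satisfy $\kappa_h*\kappa_{h'}=\kappa_{h+h'}$ \citep[Chapter~I]{Stein1971}.
From their explicit form,
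\begin{equation}\label{eq:K1}
\kappa_h*\kappa_{h'}\le2\kappa_h\qquad\text{for }h'\le h.
\end{equation}
The inequality $\sqrt{1+|y+u|^2}\le(1+|u|)\sqrt{1+|y|^2}$ gives
\begin{equation}\label{eq:K2}
\kappa_h(x+hu)\ge(1+|u|)^{-d-1}\kappa_h(x).
\end{equation}
Also $\kappa_h(x)\asymp h^{-d}(1+|x|/h)^{-d-1}$.
Hence, for measurable $f\ge0$, $k=k(n)$ and $\xi\sim\mathcal N(0,I_d)$,
\begin{equation}\label{eq:K3}
\E f(y+\xi/\sqrt n)\ \lesssim\ \int\frac{f(y+u/\sqrt n)}{(1+|u|)^{d+1}}\,du\ \asymp\ (\kappa_{h_k}*f)(y).
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:convert}.}
(i) We have $0\le\overline a_k\le1$, and (P1) follows from \eqref{eq:K2}.
Let $Q$ be a cube with side $h_k$ and centre $y$.
Then $\mathbf 1_Q/\vol(Q)\lesssim\kappa_{h_k}(y-\cdot)$.
By \eqref{eq:K1},
\[
\frac1{\vol(Q)}\int_Q\sum_{i\ge k}\overline a_i
\lesssim\sum_{i\ge k}(\kappa_{h_k}*\kappa_{h_i}*a_i)(y)
\le2\Bigl(\kappa_{h_k}*\sum_ia_i\Bigr)(y)\le2.
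\]
Multiplying by a small enough $c$ gives (P2).

(ii) If $S_0(x)=\infty$, then all $S_k(x)$ are infinite and all $b_k(x)$ vanish.
Otherwise, at the point $x$,
\[
b_k\le\frac{S_k-S_{k+1}}{(1+S_k)(1+S_{k+1})}=\frac1{1+S_{k+1}}-\frac1{1+S_k},
\]
and the sum telescopes to at most one.
For the last claim, tile $\R^d$ by cubes $Q$ of side $h_k$.
By (P2) and \eqref{eq:K2},
\[
\int_Q\kappa_{h_k}(y-x)S_k(x)\,dx\le\vol(Q)\sup_{x\in Q}\kappa_{h_k}(y-x)\lesssim\int_Q\kappa_{h_k}(y-x)\,dx.
\]
Summing over $Q$ completes the proof. \qed

\subsection{Proofs of Section~\ref{sec:main}}

From now on, $\xi=\sqrt n(\Yn-\theta)$.
The function $(1+\log z)/z$ decreases on $[1,\infty)$ and $z_\alpha>1$.
Thus $(1+\log z)/z\le r_\alpha$ for all $z\ge z_\alpha$.

\begin{lemma}\label{lem:invert}
Let $A\ge1$, $p\ge0$ and $M_0=1+\log A+p+p^2/2$.
If $z\ge z_\alpha$ and $t\ge z+M_0r_\alpha$, then $e^{(t^2-z^2)/2}>A(1+t)^p$.
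\end{lemma}
\begin{proof}
Write $t=z+s$.
Then $zs\ge M_0(1+\log z)$ and $s^2/2\ge ps-p^2/2$.
Therefore
\[
(t^2-z^2)/2>\log A+p(1+\log z+s).
\]
The claim follows because $1+t\le2ze^s$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(a)}

Each bound is trivial when its right-hand side is infinite, so we assume that it is finite.
Write $x=\Yn+u/\sqrt n$.
The spending rule is at least $\nu_k/2$ everywhere.
If $x\in C_n$, Lemma~\ref{lem:mixture} therefore gives $e^{(|u|^2-\psi(\nu_k)^2)/2}\lesssim(1+|u|)^{d+1}$.
Lemma~\ref{lem:invert} yields \eqref{eq:envelope}.

Now let $z=\psi(q_k(\Yn))$.
Since $|x-\Yn|/h_k\le|u|$, condition (P1) gives $\alpha q_k(x)\ge(1+|u|)^{-d-1}e^{-z^2/2}$.
The spending rule is at least $b_k/2$.
By Lemma~\ref{lem:mixture}, there is $A=A(d)\ge1$ such that every $x\in C_n$ satisfies
\[
e^{(|u|^2-z^2)/2}\le A(1+|u|)^{2d+2}\bigl(1+S_k(x)\bigr)^2.
\]
Apply Lemma~\ref{lem:invert} with this $A$ and $p=4d+6$, and set $R=z+M_0r_\alpha$.
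If $x\in C_n$ and $|u|\ge R$, we obtain
\[
1+S_k(x)\ge(1+|u|)^{d+2}\ge z(1+|u|)^{d+1}.
\]
By \eqref{eq:K3} and Proposition~\ref{prop:convert}(ii), the Lebesgue measure of the set of such $u$ is at most
\[
\frac1z\int\frac{1+S_k(\Yn+u/\sqrt n)}{(1+|u|)^{d+1}}\,du\lesssim\frac1z\le r_\alpha.
\]
As $R\ge1$, it follows that $n^{d/2}\vol(C_n)/v_d\le R^d+Mr_\alpha\le(R+Mr_\alpha)^d$.
This proves \eqref{eq:pathwise}.

Finally, (P1) and \eqref{eq:psi} give
\[
\psi(q_k(\Yn))\le\psi(q_k(\theta))+(d+1)\log(1+|\xi|)/z_\alpha.
\]
Insert this in \eqref{eq:pathwise} and take $L^d(P_\theta)$ norms to obtain \eqref{eq:upper}. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}(b)}

\paragraph{Step 1: the profile.}
Let $\tau_x=\inf\{n:x\notin C_n\}$ and
\[
e_k(x)=\alpha^{-1}P_x(2^k\le\tau_x<2^{k+1}).
\]
These functions are measurable by Fubini's theorem, and they form a spending rule by \eqref{eq:coverage}.
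So do the functions
\[
a_k=2^{-k-2}+\sum_{j=0}^k2^{-j-2}e_{k-j}.
\]
Let $q=c\,\overline a$.
It is a strictly positive profile by Proposition~\ref{prop:convert}(i).

Fix $\theta$ and $n$, let $k=k(n)$, and put
\[
z=\psi(\overline a_k(\theta)),\qquad R=\sqrt{\bigl(z^2-2(d+8)\log z\bigr)_+},\qquad\ell=\lceil6\log_2z\rceil.
\]
Then $z_\alpha\le z<\infty$ and
\begin{equation}\label{eq:Rz}
0\le z-R\le(z^2-R^2)/z\lesssim r_\alpha.
\end{equation}
For $x=\theta+v/\sqrt n$, define the events
\[
G_x=\{|v-\xi|\le R\},\qquad E_x=\{\tau_x<2^{k-\ell}\},\qquad F_x=\{2^{k-\ell}\le\tau_x\le n\}.
\]
If $x\notin C_n$, then $E_x$ or $F_x$ occurs.
Since $\int P_\theta(G_x)\,dv=v_dR^d$,
\begin{equation}\label{eq:split}
v_dW_n(\theta)^d=\int P_\theta(x\in C_n)\,dv\ge v_dR^d-\int P_\theta(G_x\cap E_x)\,dv-\int P_\theta(G_x\cap F_x)\,dv.
\end{equation}

\paragraph{Step 2: early exclusions.}
By Pinsker's inequality, the laws of $Y_{1:m}$ and the seed under $P_\theta$ and $P_x$ are within $\sqrt m\,|\theta-x|/2$ in total variation.
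The event $E_x$ depends only on the seed and on at most $n2^{-\ell}\le nz^{-6}$ observations, and $P_x(E_x)\le\alpha$.
Let $s=2z_\alpha$, so that $R+s\le3z$.
For $|v|\le R+s$, we get $P_\theta(E_x)\le\alpha+3z^{-2}$.
The contribution of these $v$ is at most
\[
v_d(\alpha+3z^{-2})(R+s)^d\le\alpha v_dR^d+Mz^{d-1}(\alpha z_\alpha+1/z).
\]
The remaining $v$ contribute at most
\begin{align*}
\E_\theta\vol\bigl(B(\xi,R)\setminus B(0,R+s)\bigr)
&\le v_d\,\E_\theta\bigl[\{(R+|\xi|)^d-R^d\}\ind{|\xi|>s}\bigr]\\
&\lesssim z^{d-1}e^{-s^2/8}\,\E_\theta\bigl[(1+|\xi|)^de^{|\xi|^2/8}\bigr]\lesssim\alpha z^{d-1}.
\end{align*}
Since $\alpha z_\alpha^2\le2/e$, we have $\alpha\le\alpha z_\alpha\le r_\alpha$.
Hence
\begin{equation}\label{eq:early}
\int P_\theta(G_x\cap E_x)\,dv\le\alpha v_dR^d+Mz^{d-1}r_\alpha.
\end{equation}

\paragraph{Step 3: recent exclusions.}
The event $G_x\cap F_x$ is determined by $Y_{1:n}$ and the seed.
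On $G_x$ we have $1+|v|\le(1+R)(1+|\xi|)$.
The likelihood ratio of $P_\theta$ to $P_x$ for $n$ observations therefore satisfies, on this event,
\[
e^{|v-\xi|^2/2-|\xi|^2/2}\lesssim e^{R^2/2}(1+|\xi|)^{-d-1}\lesssim z^{d+1}e^{R^2/2}(1+|v|)^{-d-1}.
\]
Moreover,
\[
P_x(F_x)\le\alpha\sum_{j=0}^{\min(\ell,k)}e_{k-j}(x)\le\alpha2^{\ell+2}a_k(x)\le8\alpha z^6a_k(x).
\]
Multiply these two bounds and integrate over $v$.
By \eqref{eq:K3} and the definition of $z$,
\[
\int P_\theta(G_x\cap F_x)\,dv\lesssim z^{d+7}e^{R^2/2}\,\alpha\,\overline a_k(\theta)=z^{d+7}e^{(R^2-z^2)/2}.
\]
If $R>0$, the last expression equals $1/z$.
If $R=0$, the integral is zero.
In both cases,
\begin{equation}\label{eq:late}
\int P_\theta(G_x\cap F_x)\,dv\lesssim r_\alpha.
\end{equation}

\paragraph{Step 4: conclusion.}
By \eqref{eq:Rz}, $z^d-R^d\lesssim z^{d-1}r_\alpha$.
Substituting \eqref{eq:early} and \eqref{eq:late} into \eqref{eq:split} gives
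\[
W_n(\theta)^d\ge(1-\alpha)z^d(1-Mr_\alpha/z)_+.
\]
Since $t^{1/d}\ge t$ on $[0,1]$, this implies $W_n(\theta)\ge\gamma z-Mr_\alpha$.
By \eqref{eq:psi}, $\psi(q_k(\theta))\le z+\log(1/c)/z_\alpha$, and \eqref{eq:lower} follows. \qed

\subsubsection{Proof of Proposition~\ref{prop:global}}

We have $\E_\theta m_n(\Yn)=m_{n/2}(\theta)$.
For $n\ge2$, split the integral defining $m_{n/2}(\theta)$ at distance $\sqrt d$ from $\theta$.
The outer part is at most $m_1(\theta)$, because the $\mathcal N(0,tI_d)$ density at $y$ increases in $t\in(0,1]$ when $|y|^2\ge d$.
The inner part is at most
\[
\sup_{0<t\le\sqrt d}\ \Pi_0(B(\theta,t))/\vol(B(\theta,t)),
\]
because the Gaussian density is radially decreasing.
Since $\Pi_0$ is locally finite, this supremum is finite almost everywhere by the differentiation theorem for measures.
Almost every $\theta$ is also a Lebesgue density point of $\{g\ge\delta\}$ for some $\delta>0$.

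Fix a $\theta$ with both properties.
With probability tending to one, $m_n(\Yn)\le\log n$ and $|\xi|\le R_n$, where
\[
R_n^2=d\log\frac n{2\pi}+2\log\frac\delta{\log n}=(1+o(1))\,d\log n.
\]
On this event, $C_n$ contains $\{g\ge\delta\}\cap B(\Yn,R_n/\sqrt n)$.
This ball lies inside $B(\theta,2R_n/\sqrt n)$, so $\{g\ge\delta\}$ fills a fraction $1-o(1)$ of it, uniformly on the event.
Thus $W_n(\theta)\ge(1-o(1))R_n$. \qed

\subsection{Proofs of Section~\ref{sec:bayes}}

Since $(\log^+t)^d\le d!\,t$ for $t\ge0$, every nonnegative random variable $X$ satisfies
\begin{equation}\label{eq:logmoment}
\E X\lesssim1\quad\Longrightarrow\quad\|\log^+X\|_d\lesssim1.
\end{equation}
We use this as in the proof of the competitive optimality of Shannon codes \citep[Chapter~5]{Cover2006}.

\subsubsection{Proof of Theorem~\ref{thm:entropy}}

\paragraph{Upper bound.}
Let $q=c\,\overline p$.
We have $p_K(\YT)>0$ almost surely, and $\YT$ has a density.
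Hence $q_k$ is strictly positive whenever $\Pr(K=k)>0$.
By \eqref{eq:K3},
\[
\E\bigl[p_K(\YT)\mid\theta,T\bigr]\lesssim q_K(\theta).
\]
So $X=p_K(\YT)/q_K(\theta)$ satisfies $\E X\lesssim1$.
Since $Z=\psi(p_K(\YT))$, inequalities \eqref{eq:upper} and \eqref{eq:psi} give
\[
W_T(\theta)\le Z+(\log^+X)/z_\alpha+Mr_\alpha.
\]
Take $L^d$ norms and apply \eqref{eq:logmoment}.

\paragraph{Lower bound.}
Given a CS, take $q$ from Theorem~\ref{thm:main}(b), and define $S$ and $b$ by \eqref{eq:b}.
Consider
\[
X_1=1+\sqrt T\,|\YT-\theta|,\qquad X_2=1+S_K(\YT),\qquad X_3=\frac{b_K(\YT)}{p_K(\YT)}.
\]
We have $\E X_1\lesssim1$.
Next, $\E X_2\lesssim1$ by \eqref{eq:K3} and Proposition~\ref{prop:convert}(ii).
Finally, conditioning on $\YT$ gives $\E X_3\le\E\sum_kb_k(\YT)\le1$.
By (P1), almost surely,
\[
\frac{q_K(\theta)}{p_K(\YT)}\le X_1^{d+1}X_2^2X_3.
\]
It follows from \eqref{eq:psi} and \eqref{eq:logmoment} that $\|Z\|_d\le\|\psi(q_K(\theta))\|_d+M/z_\alpha$.
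By \eqref{eq:lower}, $\gamma\|\psi(q_K(\theta))\|_d\le\risk(C)+Mr_\alpha$.
These two inequalities give the claim. \qed

\subsubsection{Proof of Corollary~\ref{cor:minimax}}

The upper bound follows from \eqref{eq:envelope}.
For the lower bound, let $\theta$ be uniform on a unit cube and take $q$ from Theorem~\ref{thm:main}(b).
By (P2) with $k=0$, $\E[q_K(\theta)/\omega_K]\le1$.
Then \eqref{eq:psi} and \eqref{eq:logmoment} give $\|\psi(\omega_K)\|_d\le\|\psi(q_K(\theta))\|_d+M/z_\alpha$.
Conclude by \eqref{eq:lower} and the inequality $\risk(C)\le\sup_\theta\risk_\theta(C)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:unimodal}}

By translation, take $\mu=0$.
The bracket in \eqref{eq:unimodalrule} sums over $k$ to at most four, so $a$ is a spending rule and $(D_n)$ is a CS.
Since $a_k\ge\nu_k/4$, Lemmas~\ref{lem:mixture} and~\ref{lem:invert} give \eqref{eq:envelope} for $C_n^a$, and hence for its convex hull.

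\paragraph{Step 1: the lower bound.}
Given a CS, take $q$ from Theorem~\ref{thm:main}(b).
If $k\ge j$ and $\omega_k>0$, then $\omega_k/\omega_{k|j}\le1$.
By independence of $K$ and $\theta$,
\[
\E\frac{q_K(\theta)}{q_K^*(\theta)}\le1+\E S_{J(\theta)}(\theta),
\]
where $S_\infty=0$.
We claim that $\E S_{J(\theta)}(\theta)\le5$.

By Khinchine's theorem \citep[Section~V.9]{Feller1971}, a unimodal law with mode zero is a mixture of the point mass at zero and of uniform laws on intervals with one endpoint at zero.
The point mass contributes nothing, and the two sides are treated alike.
It is therefore enough to consider the uniform law on $(0,t)$.

For $j\ge1$, the set $\{J=j\}\cap(0,t)$ lies in $[h_j,2h_j]$ and is empty unless $h_j<t$.
By (P2), the integral of $S_j$ over it is at most $h_j$.
These contributions sum to at most $t/(1-2^{-1/2})<4t$.
The set $\{J=0\}\cap(0,t)$ is covered by at most $t$ unit intervals, so it contributes at most $t$.
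This proves the claim.

By \eqref{eq:psi}, $\E\psi(q_K^*(\theta))\le\E\psi(q_K(\theta))+6/z_\alpha$.
The lower bound now follows from \eqref{eq:lower}.

\paragraph{Step 2: tested values away from the mode.}
Fix $\theta$ and $n$, with $k=k(n)$ and $\omega_k>0$.
We show that
\begin{equation}\label{eq:away}
a_k(x)\gtrsim\frac{q_k^*(\theta)}{(1+|x-\theta|/h_k)^2}\qquad\text{whenever }|x|\ge h_k.
\end{equation}
For such $x$ we have $J(x)\le k$.
Suppose first that $J(\theta)\le J(x)$.
The term $j=J(x)$ in \eqref{eq:unimodalrule} gives $a_k(x)\ge\omega_{k|J(x)}/8\ge q_k^*(\theta)/8$.

Suppose instead that $J(\theta)>J(x)$, and take $j=\min\{J(\theta),k\}\ge J(x)$.
This term gives $a_k(x)\ge2^{J(x)-j}q_k^*(\theta)/8$, where the indicator is used if $J(\theta)>k$.
In this case $J(\theta)\ge1$, so $|\theta|<\sqrt2h_j$.
Therefore
\[
2^{(j-J(x))/2}=\frac{h_{J(x)}}{h_j}\le\frac{|x|}{h_j}\le\sqrt2+\frac{|x-\theta|}{h_k},
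\]
which proves \eqref{eq:away}.

Write $x=\Yn+u/\sqrt n$, so that $1+|x-\theta|/h_k\le(1+|u|)(1+|\xi|)$.
Combine \eqref{eq:away} with Lemma~\ref{lem:mixture}, and apply Lemma~\ref{lem:invert} with $z=\psi\bigl(q_k^*(\theta)/(1+|\xi|)^2\bigr)$.
By \eqref{eq:psi}, every $x\in C_n^a$ with $|x|\ge h_k$ satisfies
\[
|u|\le\rho:=\psi(q_k^*(\theta))+2\log(1+|\xi|)/z_\alpha+M_1r_\alpha,
\]
for an absolute constant $M_1$.
Since $a_k\ge\omega_k/4$, we may choose $M_1$ so that every $x\in C_n^a$ also satisfies $|u|\le\psi(\omega_k)+M_1r_\alpha$.

\paragraph{Step 3: tested values near the mode.}
Let $X_n$ be the supremum of $(|u|-\rho)_+$ over $x\in C_n^a\cap(-h_k,h_k)$, with $X_n=0$ if this set is empty.
Then $\sqrt n\,\vol(D_n)/2\le\rho+X_n$.
It remains to prove that $\E X_T\lesssim r_\alpha$ for each fixed $\theta$.

Put $s_k=|\theta|/h_k$.
From $\rho\ge z_\alpha+M_1r_\alpha$, the last bound of Step 2, and the triangle inequality, we obtain
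\begin{align}
X_n&\le\psi(\omega_k)-z_\alpha\le\log(1/\omega_k)/z_\alpha,\label{eq:X1}\\
X_n&\le\bigl(\sqrt2(1+s_k)+|\xi|-z_\alpha\bigr)_+,\label{eq:X2}\\
X_n&=0\quad\text{unless}\quad s_k\le|\xi|+\psi(\omega_k)+M_1+\sqrt2.\label{eq:X3}
\end{align}
Let $s_*=3(M_1+2)z_\alpha$.
The numbers $s_k$ either all vanish or form a geometric sequence with ratio $\sqrt2$.
We divide the epochs into three groups.

If $s_k\le1$, use \eqref{eq:X2} and $(y-z_\alpha)_+\le y^2/(4z_\alpha)$.
This gives $\E_\theta X_n\lesssim1/z_\alpha$, so these epochs contribute at most $M/z_\alpha$ in total.

There are at most $M(1+\log z_\alpha)$ epochs with $1<s_k\le s_*$.
By \eqref{eq:X1}, each contributes at most $\omega_k\log(1/\omega_k)/z_\alpha\le1/z_\alpha$.
Their total is at most $Mr_\alpha$.

Let $s_k>s_*$.
By \eqref{eq:X3}, $X_n>0$ requires $\psi(\omega_k)\ge s_k/3$ or $|\xi|\ge s_k/3$.
In the first case, $z_\alpha\le s_k/6$ implies $\omega_k\le e^{-s_k^2/24}$.
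The second event has probability at most $2e^{-s_k^2/18}$.
By \eqref{eq:X1} and $\omega_k\log(1/\omega_k)\le\sqrt{\omega_k}$, the epoch contributes at most $2e^{-s_k^2/48}/z_\alpha$.
These terms sum to at most $M/z_\alpha$.

Thus $\E X_T\lesssim r_\alpha$ uniformly in $\theta$.
Averaging $\rho+X_T$ over the data, $T$ and the prior proves the upper bound. \qed

\subsection{Proofs of Section~\ref{sec:porous}}

\paragraph{Proof of Theorem~\ref{thm:porous}(i).}
Let $\Theta_0$ be porous with constant $\delta$, and put
\[
A_k=\bigl\{x:\delta h_k/2\le\dist(x,\Theta_0)\le(\sqrt d+\delta)h_k\bigr\}.
\]
Each point belongs to at most $N=N(\delta,d)$ of these sets, so $a_k=\mathbf 1_{A_k}/N$ is a spending rule.
For $\theta\in\Theta_0$, the cube of side $h_k$ centred at $\theta$ contains a point $y$ with $\dist(y,\Theta_0)\ge\delta h_k$.
Then $B(y,\delta h_k/2)\subseteq A_k$.
Hence $\overline a_k(\theta)$ is bounded below by a positive constant depending only on $\delta$ and $d$.
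Apply Theorem~\ref{thm:main}(a) with $q=c\,\overline a$.

Conversely, suppose that $W_n(\theta)$ is bounded over $n$ and $\theta\in\Theta_0$.
By Theorem~\ref{thm:main}(b), there are a profile $q$ and $\eta>0$ with $q_k\ge\eta$ on $\Theta_0$ for all $k$.
Choose an integer $m\ge2^{d+1}/\eta$.
Suppose that every point of some cube $Q$ of side $h_k$ is at distance less than $h_{k+m}$ from $\Theta_0$.
By (P1), $q_i\ge2^{-d-1}\eta$ on $Q$ for $k\le i\le k+m$, which contradicts (P2).
Every cube of side $t\le1$ contains a cube of side $h_k\ge t/\sqrt2$ for some $k$.
So $\Theta_0$ is porous, with $\delta=2^{-(m+1)/2}$. \qed

\paragraph{Proof of Theorem~\ref{thm:porous}(ii).}
If $\Theta_0$ is finite, use \eqref{eq:global} with $g=1/\alpha$ and the uniform prior on $\Theta_0$.
This is a CS by Ville's inequality.
For $\theta\in\Theta_0$, it is an interval of half-length at most $\{(2\log(|\Theta_0|/\alpha)+\xi^2)/n\}^{1/2}$.

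Conversely, let $\Theta_0$ be bounded and infinite.
Suppose that an interval-valued CS has $W_n\le w$ on $\Theta_0$ for all $n$, where $w\ge1$.
Choose $x\in\R$ and $\theta_i\in\Theta_0$ such that $\Delta_i=|\theta_i-x|\in(0,1]$ tends to zero.
Put
\[
m_i=\lfloor(4\Delta_i)^{-2}\rfloor,\qquad n_i=\lceil(8w/\Delta_i)^2\rceil,\qquad F_i=\{m_i<\tau_x\le n_i\}.
\]
Under $P_{\theta_i}$, the expected length of $C_{n_i}$ is at most $\Delta_i/4$.
So $C_{n_i}$ contains both $\theta_i$ and $x$ with probability at most $1/4$.
It follows that $P_{\theta_i}(\tau_x\le n_i)\ge1-\alpha-1/4\ge1/2$.
Pinsker's inequality gives $P_{\theta_i}(\tau_x\le m_i)\le\alpha+1/8\le3/8$.
Hence $P_{\theta_i}(F_i)\ge1/8$, and the Cauchy--Schwarz inequality yields
\[
P_x(F_i)\ge P_{\theta_i}(F_i)^2\,e^{-n_i\Delta_i^2}\ge e^{-64w^2-1}/64.
\]
Since $m_i\to\infty$, infinitely many of the events $F_i$ can be chosen pairwise disjoint.
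This is a contradiction. \qed

\end{document}
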